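\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\vX}{\bm{X}}
\newcommand{\vY}{\bm{Y}}
\newcommand{\RM}{\mathrm{RM}}
\DeclareMathOperator{\BER}{\mathsf{BER}}
\DeclareMathOperator{\mmse}{\mathsf{mmse}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A Three-Subspace Proof that Reed--Muller Codes
on BMS Channels Have Vanishing Bit-Error Probability Below Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reeves and Pfister showed that Reed--Muller (RM) codes have vanishing
bit-error probability at all rates below the capacity of a binary
memoryless symmetric (BMS) channel. This paper gives a short proof of
their theorem, including its non-asymptotic bounds and its converse.
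The step that earlier short proofs handle with Fourier analysis or
Finner's inequality is done here by expanding one square, which has a
term for each of the three hyperplanes through a subspace of
codimension two. Channel symmetry is never used. Hence, for a uniformly
random codeword, the result holds on every binary-input memoryless
channel, with capacity replaced by the mutual information of a uniform
input. The block-error probability is not addressed.
\end{abstract}

\begin{IEEEkeywords}
Bit-error probability, channel capacity, MMSE, orthogonality principle,
Reed--Muller codes.
\end{IEEEkeywords}

\section{Introduction}

Reed--Muller (RM) codes date from 1954~\cite{Muller,Reed}, but their
behavior near capacity was understood only recently. Kudekar et
al.~\cite{KKMPSU} showed that they achieve capacity on the erasure
channel. Reeves and Pfister~\cite{RP} then treated all binary
memoryless symmetric (BMS) channels, proving that the bit-error rate
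(BER) of bitwise maximum-a-posteriori (bit-MAP) decoding vanishes at
every rate below capacity. The purpose of this paper is to prove that
theorem with fewer tools. We obtain it in the following form, as a
consequence of the explicit bounds in Theorem~\ref{thm:bounds}.

\begin{thm}\label{thm:main}
Fix a binary-input memoryless channel, and let $C$ be its mutual
information for a uniform input (for a BMS channel, $C$ is the
capacity). Take any sequence of RM codes whose lengths strictly
increase and whose rates converge to some $R<C$. If the transmitted
codeword is uniformly distributed, then the BER of bit-MAP decoding
tends to zero.
\end{thm}

Several proofs are known for BMS channels. The original one~\cite{RP}
places the channel in a continuous family and combines the area theorem
for generalized EXIT functions with the Efron--Stein inequality. Abbe
and Sandon~\cite{AS} start from a weak estimate of one bit, supplied by
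the chain rule, and boost it over sunflowers of subspaces. They also
show that the block-error probability vanishes. Their later proof for
the BER~\cite{camellia} takes a majority vote over many subspaces and
bounds its variance by Fourier analysis. Pfister and Reeves~\cite{PR}
use a Fourier correlation bound to derive a recursion for the extrinsic
minimum mean-squared error (MMSE) of nested codes; see also~\cite{MP}.
A different route, through additive combinatorics, is taken
in~\cite{ASSV}.

The simplest earlier proof that we know is due to
Pfister~\cite{Pfister}. After the chain-rule step, it assigns weights
to the affine subspaces of a given dimension through the target bit and
combines their likelihood ratios. Channel symmetry reduces the analysis
to the all-zero codeword. Finner's generalization of H\"older's
inequality~\cite{Finner} then bounds the error by Bhattacharyya
parameters, which are in turn compared with mutual information. The
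resulting bound is much smaller than ours, and it also controls the
block-error probability.

\subsection{Primary Contributions and Overview}

Fix the order $r$. Let $R(r,m)$ be the rate of $\RM(r,m)$, and let
$M_m$ be the MMSE of one code bit given the channel outputs at all
other positions. The proof of Theorem~\ref{thm:main} is the chain
\begin{equation}\label{eq:overview}
2\BER\le M_m\le\frac{2^{-k}}{1-M_{m-k}}
\le\frac{2^{-k}}{C-R(r,m)-k/\sqrt m},
\end{equation}
which holds for every integer $k\ge0$ that makes the last denominator
positive. Letting $m\to\infty$ and then $k\to\infty$ gives the theorem.

The first inequality is standard. The last one rests on two short
estimates that are also used in~\cite{AS,camellia,Pfister}, and we
claim no novelty for them. Lemma~\ref{lem:rate} is the observation
of~\cite{RP} that the rate varies slowly with $m$, and
Lemma~\ref{lem:weak} is the chain-rule argument of~\cite{AS}.

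The contribution is the proof of the middle inequality, which is where
earlier arguments do most of their work.
\begin{itemize}
\item Lemma~\ref{lem:indep} notes that the inputs and outputs on two
hyperplanes of a subspace are independent, given the inputs and outputs
on their intersection.
\item Lemma~\ref{lem:double} projects the error of the optimal
estimator onto the data in a $j$-dimensional subspace. Three
$j$-dimensional subspaces lie between nested subspaces of dimensions
$j-1$ and $j+1$, and they yield three orthogonal vectors. This forces
the increments of the squared norm to at least double with $j$. One
application of the Cauchy--Schwarz inequality finishes the step.
\end{itemize}
No decoder is constructed, and no likelihood ratio, Fourier expansion,
or inequality for product spaces is needed. The reduction to the
all-zero codeword also disappears, which is why the channel may be
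asymmetric. The same lemma, applied to a longer code, gives the
converse above capacity.

These steps have clear antecedents. The extrinsic MMSE and the use of
nesting come from~\cite{RP}. For BMS channels, a geometric recursion of
the type in Lemma~\ref{lem:double} is proved in~\cite{PR}, which is the
closest earlier work. Our three subspaces form a small sunflower in the
sense of~\cite{AS}, and three looks are used in~\cite{PR} to reduce an
error probability that is already small. For functions of independent
variables, the analogue of~\eqref{eq:drop} below is a variance-drop
inequality~\cite{MB}, versions of which drive~\cite{camellia,PR}. What
appears to be new is to derive it from the three-term
recursion~\eqref{eq:square}. That recursion needs only pairwise
conditional independence, so it applies to the codeword and the noise
together.

\subsection{Other Consequences and Open Problems}

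Linear codes are usually adapted to an asymmetric channel by random
scrambling, which makes the channel symmetric~\cite{MHU}.
Theorem~\ref{thm:main} shows that RM codes on binary-input memoryless
channels need no scrambling to reach the uniform-input mutual
information, when performance is measured by the BER averaged over
codewords. (For related results on channels with memory,
see~\cite{PKCR}.) Our bound is too weak for a union bound over all
positions, and we leave open whether the block-error probability of the
unscrambled code also vanishes on asymmetric channels.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$ and denote the standard basis of $\F_2^m$
by $e_1,\dots,e_m$. Code positions are indexed by $\F_2^m$, and
subspaces are always linear. For a vector $\vY$, the subvector on a set
$V$ is $Y_V$, and $Y_{\sim v}$ omits only position $v$. Information is
measured in bits, $h_b$ is the binary entropy function, and
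$\|A\|^2=\E[A^2]$.

\section{Reed--Muller Codes}

For integers $r,m\ge0$, the code $\RM(r,m)$ consists of the evaluations
on $\F_2^m$ of the polynomials
\[
f(v)=\sum_{S\subseteq[m],\ |S|\le r}U_S\prod_{i\in S}v_i,
\qquad U_S\in\F_2 .
\]
We allow $r>m$, in which case every word is a codeword. Distinct
coefficient vectors give distinct functions, so the length is $N=2^m$
and the rate is $R(r,m)=2^{-m}\sum_{i\le r}\binom mi$.

Throughout, the $U_S$ are independent uniform bits and
$X_v=(-1)^{f(v)}$. Thus $\vX$ is a uniform codeword written with
symbols $\pm1$, and the constant term makes each $X_v$ uniform. We use
two classical properties.
\begin{itemize}
\item \emph{Nesting.} Restricting $f$ to $V=\spn\{e_i:i\in T\}$ keeps
exactly the terms with $S\subseteq T$. So $X_V$ is a uniform codeword
of $\RM(r,|T|)$, and it is in one-to-one correspondence with the
coefficients of those terms.
\item \emph{Symmetry.} An invertible affine change of variables
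preserves degree. So relabeling the positions by such a map does not
change the law of $\vX$.
\end{itemize}

\begin{lem}[Rate Change]\label{lem:rate}
For $0\le d\le m$,
\[
R(r,d)-R(r,m)\le\sqrt m-\sqrt d .
\]
\end{lem}
\begin{proof}
Let $p_n=\max_i2^{-n}\binom ni$. Then $p_n\le1/\sqrt{n+1}$, because
$p_{2\ell-1}=p_{2\ell}$ and
\[
p_{2\ell}^2=\prod_{i=1}^{\ell}\Big(\frac{2i-1}{2i}\Big)^2
\le\prod_{i=1}^{\ell}\frac{2i-1}{2i+1}=\frac1{2\ell+1}.
\]
By Pascal's rule, $R(r,n-1)-R(r,n)=2^{-n}\binom{n-1}{r}$, which is at
most $1/(2\sqrt n)\le\sqrt n-\sqrt{n-1}$. Now sum over $d<n\le m$.
\end{proof}

\section{Background}

\subsection{Binary-Input Memoryless Channels}

A channel is a pair of probability measures $W_{+1},W_{-1}$ on an
arbitrary output space. To model its memoryless use, give each position
a pair $Z_v=(Z_v^{+1},Z_v^{-1})$ with law $W_{+1}\otimes W_{-1}$,
independently of the other positions and of $\vX$, and let
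$Y_v=Z_v^{X_v}$. We set $C=I(X_v;Y_v)$. A uniform input is optimal for
a BMS channel, so in that case $C$ is the capacity~\cite[Ch.~4]{RU}.

Since the $Z_v$ are identically distributed, an invertible affine
relabeling of the positions preserves the joint law of $(\vX,\vY)$.
This is the only symmetry used below.

\subsection{MMSE and Bit Error Rate}

Let $X\in\{\pm1\}$ be observed through $O$, and put $g=\E[X\mid O]$.
The posterior probabilities of $X$ are $(1\pm g)/2$. Hence the MMSE and
the error probability of the MAP decision are
\begin{align*}
\mmse(X\mid O)&=\|X-g\|^2=\E[1-g^2],\\
\BER(X\mid O)&=\tfrac12\E[1-|g|].
\end{align*}
The standard bounds $4p(1-p)\le h_b(p)\le\sqrt{4p(1-p)}$ for
$p\in[0,1]$ (see, e.g.,~\cite{Topsoe}), together with $g^2\le|g|$ and
Jensen's inequality, give
\begin{equation}\label{eq:compare}
\begin{split}
2\BER(X\mid O)&\le\mmse(X\mid O)\\
&\le H(X\mid O)\le\sqrt{\mmse(X\mid O)} .
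\end{split}
\end{equation}

We also recall that conditional expectation is an orthogonal
projection. For bounded $A$, the error $A-\E[A\mid O]$ is orthogonal to
every bounded function of $O$. Consequently, if $O$ is a function of
$O'$, then
\begin{equation}\label{eq:pyth}
\|\E[A|O']-\E[A|O]\|^2=\|\E[A|O']\|^2-\|\E[A|O]\|^2 .
\end{equation}

\section{Proof of Main Result}

\subsection{The Extrinsic MMSE}

The channel and the order $r$ are now fixed. The \emph{extrinsic MMSE}
of $\RM(r,m)$ is
\[
M_m\coloneqq\mmse(X_0\mid Y_{\sim0}).
\]
By symmetry, any other position gives the same value. The first bound
below keeps $M_m$ away from $1$ at rates below $C$. The second is
needed only for the converse.

\begin{lem}[Weak Bounds]\label{lem:weak}
For all $m\ge0$,
\[
1-M_m\ge C-R(r,m)\quad\text{and}\quad\sqrt{M_m}\ge R(r,m)-C .
\]
\end{lem}
\begin{proof}
Order the positions in any way. By the chain rule,
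\begin{align*}
NR(r,m)&\ge I(\vX;\vY)\ge\sum_vI(X_v;Y_v\mid Y_{<v})\\
&=\sum_v\big[I(X_v;Y_{\le v})-I(X_v;Y_{<v})\big]\\
&\ge N\big[C-I(X_0;Y_{\sim0})\big],
\end{align*}
and $I(X_0;Y_{\sim0})\le1-M_m$ by~\eqref{eq:compare}. For the second
bound, $I(\vX;\vY)\le NC$ because the channel is memoryless. Using
\eqref{eq:compare} again,
\begin{align*}
N\big(R(r,m)-C\big)&\le H(\vX\mid\vY)\\
&\le\sum_vH(X_v\mid Y_{\sim v})\le N\sqrt{M_m}.\qedhere
\end{align*}
\end{proof}

\subsection{What Does a Third Subspace Add?}

For a subspace $V\subseteq\F_2^m$, define
\[
O_V\coloneqq(X_V,\,Y_{V\setminus\{0\}}).
\]
This contains inputs as well as outputs, so it is a device for the
analysis and is not available to a decoder. In particular,
$O_{\{0\}}=X_0$.

\begin{lem}[Conditional Independence]\label{lem:indep}
Let $L,L'$ be subspaces of dimension $j$ whose intersection $K$ has
dimension $j-1$. Then $O_L$ and $O_{L'}$ are independent given $O_K$.
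\end{lem}
\begin{proof}
By symmetry, we may assume that $K$ is spanned by $e_1,\dots,e_{j-1}$,
and that $L$ and $L'$ are obtained by adjoining $e_j$ and $e_{j+1}$,
respectively. Consider the three collections
\begin{align*}
G_0&=\big((U_S)_{S\subseteq[j-1]},\ Z_K\big),\\
G&=\big((U_{S\cup\{j\}})_{S\subseteq[j-1]},\ Z_{L\setminus K}\big),\\
G'&=\big((U_{S\cup\{j+1\}})_{S\subseteq[j-1]},\ Z_{L'\setminus K}\big),
\end{align*}
where coefficients of degree above $r$ are zero. They share no
variable, so they are independent. By nesting, $O_K$ is a function of
$G_0$, while $O_L$ is a function of $(O_K,G)$ and $O_{L'}$ is a
function of $(O_K,G')$. The claim follows.
\end{proof}

The next lemma is the main step. It says that the ratio $(1-M_m)/M_m$
at least doubles each time $m$ increases by one.

\begin{lem}[Doubling]\label{lem:double}
For $0\le d\le m$,
\[
M_m(1-M_d)\le2^{d-m}M_d(1-M_m)\le2^{d-m}.
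\]
\end{lem}
\begin{proof}
Work with $\RM(r,m)$, write $M=M_m$, and let
\[
\xi=X_0-\E[X_0\mid Y_{\sim0}],\qquad\xi_V=\E[\xi\mid O_V].
\]
An invertible linear relabeling of the positions preserves the joint
law. It also leaves $\xi$ unchanged, since it fixes $X_0$ and only
reorders $Y_{\sim0}$. Therefore $\|\xi_V\|^2$ depends only on
$j=\dim V$. Call this number $a_j$, and put $b_j=a_j-a_{j-1}$, which is
non-negative by~\eqref{eq:pyth}.

\emph{Step 1: The increments double.} Let $1\le j<m$, and take
subspaces $K\subset V$ of dimensions $j-1$ and $j+1$. Since $V/K$ has
three nonzero elements, there are three subspaces $L_1,L_2,L_3$ of
dimension $j$ between $K$ and $V$, and any two of them meet in $K$. Put
\[
D=\xi_V-\xi_K,\qquad D_i=\xi_{L_i}-\xi_K=\E[D\mid O_{L_i}].
\]
By~\eqref{eq:pyth}, $\|D\|^2=b_j+b_{j+1}$ and $\E[DD_i]=\|D_i\|^2=b_j$.
Given $O_K$, the $D_i$ have mean zero and are pairwise independent by
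Lemma~\ref{lem:indep}. Hence they are orthogonal, and
\begin{equation}\label{eq:square}
\begin{split}
0&\le\|D-D_1-D_2-D_3\|^2\\
&=(b_j+b_{j+1})-6b_j+3b_j=b_{j+1}-2b_j .
\end{split}
\end{equation}
Thus $b_j\le2^{d-m}b_{j+m-d}$ for $1\le j\le d$. Summing over $j$ gives
\begin{equation}\label{eq:drop}
a_d-a_0\le2^{d-m}(a_m-a_0).
\end{equation}

\emph{Step 2: From $a_j$ to the MMSE.} The error $\xi$ is orthogonal to
every bounded function of $Y_{\sim0}$, so $\E[\xi]=0$ and
$\E[\xi X_0]=\|\xi\|^2=M$. As $X_0$ is uniform, this means that
$\E[\xi\mid X_0]=MX_0$. Hence
\[
a_0=M^2\qquad\text{and}\qquad a_m=\|\xi\|^2=M .
\]
Now let $V=\spn\{e_1,\dots,e_d\}$ and
$\eta=X_0-\E[X_0\mid Y_{V\setminus\{0\}}]$. Then $\eta$ is a function
of $O_V$, and $\|\eta\|^2=M_d$ by nesting. Orthogonality and the
Cauchy--Schwarz inequality give
\[
M=\E[\xi X_0]=\E[\xi\eta]=\E[\xi_V\eta]\le\sqrt{a_dM_d}.
\]
Squaring and inserting~\eqref{eq:drop}, we find
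\[
M^2\le M_d\big(M^2+2^{d-m}M(1-M)\big).
\]
If $M>0$, divide by $M$ and rearrange. If $M=0$, there is nothing to
prove.
\end{proof}

\begin{rem}
With only two of the three subspaces, \eqref{eq:square} would read
$b_{j+1}\ge b_j$, and the factor $2^{d-m}$ would become $d/m$. That
factor tends to one in the range $m-d=O(\sqrt m)$ where
Lemma~\ref{lem:rate} is useful. With all three, the base $2$ is the
best possible. Indeed, for $r=0$ and erasure probability $p$ we have
$M_m=p^{2^m-1}$, and so $(1-M_m)/M_m\sim(2^m-1)(1-p)$ as $p\to1$.
\end{rem}

\subsection{RM Codes Achieve Capacity Under Bit-MAP Decoding}

Since $\sqrt m-\sqrt{m-k}\le k/\sqrt m$, the
chain~\eqref{eq:overview} now follows from~\eqref{eq:compare} and
Lemmas~\ref{lem:rate}, \ref{lem:weak} and~\ref{lem:double}. This
already proves Theorem~\ref{thm:main}. It remains to choose $k$
explicitly and to add the converse.

\begin{thm}\label{thm:bounds}
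Let a uniform codeword of $\RM(r,m)$, $m\ge1$, be sent over a
binary-input memoryless channel whose uniform-input mutual information
is $C$. Put
\[
\Delta=|C-R(r,m)|,\qquad\delta=2\sqrt m\;2^{-\Delta\sqrt m}.
\]
Then the following hold at every position $v$.
\begin{enumerate}
\item If $R(r,m)<C$, then $\BER(X_v\mid\vY)\le\delta$.
\item If $R(r,m)>C$, then
\[
0\le\BER(X_v\mid Y_v)-\BER(X_v\mid\vY)\le\delta .
\]
\end{enumerate}
In particular, along any sequence of RM codes with $m\to\infty$ and
rates converging to $R$, the BER tends to zero if $R<C$, and to the BER
of one uncoded channel use if $R>C$. Such a sequence exists for every
$R\in[0,1]$.
\end{thm}
\begin{proof}
By symmetry, take $v=0$. We may assume $\Delta\sqrt m\ge1$, since
otherwise $\delta>1$. Let $k=\lfloor\Delta\sqrt m\rfloor-1$. Then
$0\le k\le m$, and
\[
\Delta-\frac k{\sqrt m}\ge\frac1{\sqrt m},\qquad
\tfrac12\sqrt m\,2^{-k}\le\delta .
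\]

Suppose that $R(r,m)<C$. Lemmas~\ref{lem:weak} and~\ref{lem:rate} give
$1-M_{m-k}\ge C-R(r,m-k)\ge1/\sqrt m$. By~\eqref{eq:compare} and
Lemma~\ref{lem:double},
\[
\BER(X_0\mid\vY)\le\BER(X_0\mid Y_{\sim0})\le\tfrac12M_m
\le\tfrac12\sqrt m\,2^{-k}.
\]

Suppose that $R(r,m)>C$. Since $\sqrt{m+2k}-\sqrt m\le k/\sqrt m$,
Lemmas~\ref{lem:weak} and~\ref{lem:rate} give $M_{m+2k}\ge1/m$.
Lemma~\ref{lem:double}, applied to the dimensions $m$ and $m+2k$, then
gives $1-M_m\le m4^{-k}$. Put $g=\E[X_0\mid Y_{\sim0}]$, and let $Q$ be
the product of the laws of $(X_0,Y_0)$ and $Y_{\sim0}$. Given
$Y_{\sim0}$, the event $X_0=x$ has probability $(1+xg)/2$ under the
true law and $1/2$ under $Q$, and $Y_0$ is generated from $X_0$ in the
same way under both. So the true law has density $1+X_0g$ with respect
to $Q$, and their total variation distance is
\[
\tfrac12\E|g|\le\tfrac12\sqrt{1-M_m}\le\tfrac12\sqrt m\,2^{-k}\le\delta.
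\]
Under $Q$, every decision rule based on $\vY$ errs with probability at
least $\BER(X_0\mid Y_0)$. This gives the upper bound in the second
claim. The lower bound holds because a decoder may ignore $Y_{\sim0}$.

Finally, $\delta\to0$ when $m\to\infty$ and $\Delta$ stays bounded away
from zero. As $r$ runs from $0$ to $m$, the rate rises from $2^{-m}$ to
$1$ in steps of at most $p_m\le1/\sqrt{m+1}$, so every $R\in[0,1]$ is a
limit of rates.
\end{proof}

\appendix[Comparison with the Original Bounds]

We check that Theorem~\ref{thm:bounds} implies both non-asymptotic
bounds of~\cite[Theorem~36]{RP} for every $m\ge1$. That theorem
concerns BMS channels with $0<C<1$. In place of $\delta$, it has
\[
\delta_1=\frac{\rho}{2\Delta}\quad\text{and}\quad
\delta_2=(1-C)\sqrt{\frac{\rho\ln2}{2\psi(1-C)\Psi(\Delta)}}
\]
below and above capacity, respectively. Here
$\rho=(6\ln m+34)/(5\sqrt m)$, the function $\psi$ is defined by
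$\psi(h_b(p))=4p(1-p)$, and $\Psi(u)=\int_0^u\psi(t)\,dt$.

Every BER lies in $[0,\frac12]$, so Theorem~\ref{thm:bounds} holds with
$\delta_*=\min\{\delta,\frac12\}$ in place of $\delta$. Put
$x=\Delta\sqrt m$ and $\lambda=\rho\sqrt m=1.2\ln m+6.8$, so that
$\delta_1=\lambda/(2x)$ and $2^\lambda\ge4\sqrt m$. If $x\le\lambda$,
then $\delta_*\le\frac12\le\delta_1$. If $x>\lambda$, then
$x2^{-x}\le\lambda2^{-\lambda}$ because $t2^{-t}$ decreases for
$t\ge2$, and hence
\[
\delta=2\sqrt m\,2^{-x}\le2\sqrt m\,2^{-\lambda}\,\frac\lambda x
\le\delta_1 .
\]
So $\delta_*\le\delta_1$ in all cases.

Above capacity we have $\Delta\le1-C$. The bound $4p(1-p)\le h_b(p)$
gives $\psi(u)\le u$ and $\Psi(\Delta)\le\Delta^2/2$. Therefore
\[
\delta_2^2\ge\frac{(1-C)\rho\ln2}{\Delta^2}\ge\frac{\rho\ln2}{\Delta}
\ge\delta_1\ge\delta_*\ge\delta_*^2,
\]
and $\delta_*\le\delta_2$ as well.

\end{document}
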